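# Dual Networks in Layered Control: Convergence and the Exact Tracking Error under Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the dual network that Yang and Matni introduced to coordinate a trajectory planner with a tracking controller. Their convergence theorem covers the unconstrained linear quadratic regulator (LQR) with a linear dual map and large batches. We prove that the same update, applied to a wide ReLU network with any batch size, attains the optimal dual value for arbitrary continuous dynamics and nonconvex costs and constraints. If the state cost is smooth and the state is unconstrained, the network converges to the optimal dual map. We also identify the limiting mean-squared tracking error: it is $-2\Gamma'(\rho)$ wherever the expected duality gap $\Gamma$ is differentiable in the penalty $\rho$. For a class of nonlinear systems that includes the unicycle, this error is $O(\rho^{-3})$, against order $\rho^{-2}$ without a dual network, and the exponent $3$ is optimal. For LQR, we obtain the exact mean-square rate for every batch size, and show that small actor and critic errors leave no tracking error in the limit.

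## 1 Introduction

A layered controller divides a task between a planner, which proposes a reference trajectory, and a tracking controller, which executes it. Since tracking is imperfect, the executed trajectory may be costlier than the plan or may violate constraints that the plan respects. Yang and Matni [1] address this mismatch with a *dual network*, which shifts the reference before it is tracked and is trained on the observed tracking error.

Their main theorem shows that a linear dual map converges for unconstrained LQR when the batch size exceeds $2d_x\chi^2$. Here $d_x$ is the state dimension and $\chi$ is the condition number of the dual problem. With inexact layers, they obtain convergence to a ball. They study constraints, nonlinear dynamics and neural dual maps only in simulation. In this work, we prove convergence in those settings without changing the update, and determine how much tracking error remains.

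### 1.1 Related Work

#### 1.1.1 Layered control architectures
Matni, Ames and Doyle [2] derive control layers by decomposing an optimal control problem. Srikanthan et al. [3] plan against a learned tracking penalty without a dual variable. Srikanthan, Kumar and Matni [4] coordinate the layers by ADMM for one initial condition at a time, with guarantees for convex problems. As in [1], we learn one dual map for a whole distribution of initial conditions.

#### 1.1.2 Learning multipliers
Park and Van Hentenryck [5] and Kotary and Fioretto [6] train multiplier networks with augmented Lagrangians and evaluate them empirically. Zhang et al. [7] prove convergence of a multiplier iteration in function space, assuming convexity and exact function approximation. Boero, Nixon and Ribeiro [8] analyze exact optimizers of a parametrized empirical dual. Our results concern the stochastic iterates of the network weights, and they allow a positive duality gap.

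#### 1.1.3 Tools from optimization and analysis
Nonconvex augmented duality, including joint concavity in the multiplier and the penalty, is due to Rockafellar [9]. Averages of primal iterates in dual subgradient methods are studied in [10]. We use the regret argument for online gradient descent [11], the last-iterate argument of Shamir and Zhang [12], and the idea of lazy training [13]. The link between semiconcavity and almost-everywhere uniqueness of optimal controls is classical [14]. We quantify it by sliding paraboloids, a technique from elliptic equations [15]. Our LQR moment calculation follows the Gaussian analysis of LMS filters [16].

### 1.2 Statement of Contributions

We make three contributions. First, we extend the convergence theorem of [1] to nonlinear dynamics, constraints, ReLU networks and all batch sizes, and we give a formula for the limiting tracking error (Theorems 1 and 2). Second, for smooth nonlinear systems we show that dual learning improves the squared tracking error by a factor of order $\rho$, and that no dual map does better in general (Theorem 3 and Proposition 1). Third, in the LQR setting of [1], we lower the episode count from order $d_x\chi^3$ to order $d_x\chi$, and replace convergence to a ball by exact agreement of the layers (Theorems 4 and 5).

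Like [1], we treat the actor-critic method as a black box and state our guarantees in terms of its error.

## 2 Problem Formulation

Let $x(u,\xi)\in\mathbb R^n$, with $n=(T+1)d_x$, be the trajectory of $x_{t+1}=f(x_t,u_t)$ from $x_0=\xi\sim D_\xi$. Define
$$J(u,\xi)=\mathcal C(x(u,\xi))+\mathcal D(u),\qquad J^*(\xi)=\inf\{J(u,\xi):u\in\mathcal U,\ x(u,\xi)\in\mathcal X\}.$$
Unlabeled norms are Euclidean or spectral.

**Assumption 1.** The functions $f,\mathcal C,\mathcal D$ are continuous, and $\mathcal C,\mathcal D\ge0$. The sets $\mathcal X,\mathcal U$ are closed, and $\mathcal D$ has bounded sublevel sets in $\mathcal U$. There are $R_0\ge1$ and $\bar J$ such that $\|\xi\|\le R_0$ and $J^*(\xi)\le\bar J$ on the support of $D_\xi$.

Two special cases give stronger conclusions.

- In the *smooth-cost case*, $\mathcal X=\mathbb R^n$ and $\nabla\mathcal C$ is $L$-Lipschitz. Nothing further is required of $f$, $\mathcal D$ or $\mathcal U$.
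- In the *convex case*, $f$ is affine and $\mathcal C,\mathcal D,\mathcal X,\mathcal U$ are convex. This includes constrained LQR.

## 3 Dual Learning in the Layered Architecture

### 3.1 The Layers and the Duality Gap

Fix a penalty $\rho>0$. Given a dual variable $\nu$, the ideal planner minimizes $\mathcal C(r)+p^*(r+\nu;\xi)$ over $r\in\mathcal X$, where
$$p^*(\tilde r;\xi)=\min_{u\in\mathcal U}\ \mathcal D(u)+\tfrac\rho2\|\tilde r-x(u,\xi)\|^2 .$$
The ideal tracker attains this minimum at $\tilde r=r+\nu$. The tracking error is $e=r-x(u,\xi)$. For $s\ge0$, set
$$\mathcal L_s(r,u,\nu;\xi)=\mathcal C(r)+\mathcal D(u)+\rho\,\nu^\top e+\tfrac s2\|e\|^2 .$$
Together, the ideal layers minimize $\mathcal L_\rho$ over $\mathcal X\times\mathcal U$. Values $s\ne\rho$ appear only in the analysis.

Learned layers return some $(r,u)\in\mathcal X\times\mathcal U$, with *layer error* $\varepsilon=\mathcal L_\rho(r,u,\nu;\xi)-\inf_{\mathcal X\times\mathcal U}\mathcal L_\rho$. For example, suppose that the critic is uniformly within $\epsilon_c$ of $p^*$, the planner solves its learned problem within $\epsilon_p$, and the actor's tracking cost is within $\epsilon_a$ of $p^*$. Then $\varepsilon\le\epsilon_p+2\epsilon_c+\epsilon_a$.

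Define the dual loss, the duality gap and their means by
$$\ell_s(\nu;\xi)=J^*(\xi)-\inf_{\mathcal X\times\mathcal U}\mathcal L_s,\qquad \gamma_s(\xi)=\inf_\nu\ell_s(\nu;\xi),$$
$$\mathcal G_s(v)=\mathbb E_\xi\,\ell_s(v(\xi);\xi),\qquad \Gamma(s)=\mathbb E_\xi\,\gamma_s(\xi).$$
The factor $\rho$ in $\mathcal L_s$ only rescales $\nu$, so the function $\Gamma$ depends on the control problem alone.

**Lemma 1.** *Let Assumption 1 hold, let $s>0$, and let $\xi$ lie in the support of $D_\xi$.*

*(a) $\Gamma$ is nonnegative, convex and nonincreasing on $(0,\infty)$, and it tends to $0$ at infinity.*

*(b) We have $\inf_{v\in L^2(D_\xi)}\mathcal G_s(v)=\Gamma(s)$. With $c_s=\bar J+2\rho^2/s$,*
$$|\ell_s(\nu;\xi)-\ell_s(\nu';\xi)|\le c_s\big(1+\max\{\|\nu\|,\|\nu'\|\}\big)\|\nu-\nu'\|.\tag{1}$$

*(c) In the smooth-cost case, $\ell_\rho(\cdot;\xi)$ has a unique minimizer $\nu^*(\xi)$, which is bounded and measurable in $\xi$. With $\kappa=1+L/\rho$,*
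$$\tfrac{\rho}{2\kappa}\|\nu-\nu^*(\xi)\|^2\le\ell_\rho(\nu;\xi)-\gamma_\rho(\xi).\tag{2}$$

*(d) In the convex case, $\Gamma\equiv0$, and every output of the layers satisfies $\|e\|^2\le4(\ell_\rho(\nu;\xi)+\varepsilon)/\rho$.*

*Proof.* See Appendix A.

### 3.2 Learning the Dual Network

At iteration $k=0,\dots,K-1$, we draw a fresh i.i.d. batch $\xi_1,\dots,\xi_B$ and run the layers with $\nu=v_k(\xi_i)$, where $v_k=v_{\theta_k}$. Write $\langle\cdot\rangle_k$ for the batch average. The update of [1] is
$$\theta_{k+1}=\theta_k+\eta\,\big\langle(\partial_\theta v_{\theta_k}(\xi))^\top e\big\rangle_k .\tag{3}$$

**Assumption 2.** Every call of the layers satisfies $J^*(\xi)+\varepsilon\le\bar J$ almost surely, and $\mathbb E\langle\varepsilon\rangle_k\le\epsilon_k\le\bar J$. These bounds do not depend on $K$.

The errors may be biased and may depend on the whole history, so the actor and critic can be trained concurrently with the dual network.

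We consider two parameterizations $v_k=\Theta_k\phi_k$, both with $\Theta_0=0$.

- *Fixed features.* Here $\phi_k=\phi$ with $\|\phi(\xi)\|\le1$, and $\theta=\Theta$.
- *ReLU network of width $m$.* Here $\phi_k(\xi)=m^{-1/2}[W_k\bar\xi]_+$ with $\bar\xi=(\xi,1)/(2\sqrt{1+R_0^2})$. The rows of $W_0$ are independent and uniform on the unit sphere. Both weight matrices $\theta=(\Theta,W)$ are trained by (3), with the ReLU derivative at $0$ taken to be $0$.

We measure the average dual loss, tracking error and planned cost:
$$\bar{\mathcal G}_K=\frac1K\sum_{k<K}\mathbb E\,\mathcal G_\rho(v_k),\quad \mathcal E_K=\frac1K\sum_{k<K}\mathbb E\langle\|e\|^2\rangle_k,\quad \mathcal J_K=\frac1K\sum_{k<K}\mathbb E\langle\mathcal C(r)+\mathcal D(u)\rangle_k .$$

## 4 Analysis for General Dynamics

We first let the layer errors vanish as training proceeds. We then give finite-sample bounds that allow persistent errors.

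### 4.1 With Asymptotically Optimal Tracking

Let $\Gamma'_-$ and $\Gamma'_+$ denote the left and right derivatives of $\Gamma$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\epsilon_k=o(1/\log k)$. Fix any $\rho>0$ and $B\ge1$. Train the ReLU network for $K$ iterations with $\eta=K^{-2/3}$ and width $m\ge K$. The following hold as $K\to\infty$.*

*(a) The dual loss converges to its optimal value: $\bar{\mathcal G}_K\to\Gamma(\rho)$.*

*(b) We have $\mathcal J_K+\frac\rho2\mathcal E_K\to\mathbb EJ^*-\Gamma(\rho)$, and*
$$-2\Gamma'_+(\rho)\le\liminf\mathcal E_K\le\limsup\mathcal E_K\le-2\Gamma'_-(\rho).$$
*In particular, $\mathcal E_K\to-2\Gamma'(\rho)$ for all but countably many $\rho$.*

*(c) In the smooth-cost case, the last iterate converges to the optimal dual map:*
$$\mathbb E\|v_{K-1}(\xi)-\nu^*(\xi)\|^2\to0$$
*for an independent $\xi\sim D_\xi$. In the convex case, $\mathbb E\langle\|e\|^2\rangle_{K-1}\to0$.*

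*Proof.* See Appendix C.

The idea behind (b) is to compare the algorithm, which runs at penalty $\rho$, with the best dual map for a different penalty $s$. Taking $s<\rho$ bounds the tracking error from above, and taking $s>\rho$ bounds it from below. This gives a sharp threshold for agreement of the layers.

**Corollary 1.** *In the setting of Theorem 1, let $\rho_c=\inf\{s>0:\Gamma(s)=0\}\in[0,\infty]$. If $\rho>\rho_c$, then $\mathcal E_K\to0$ and $\mathcal J_K\to\mathbb EJ^*$. If $\rho<\rho_c$, then $\liminf\mathcal E_K>0$, and no dual map makes the ideal layers satisfy $r=x$ almost surely.*

*Proof.* If $\rho>\rho_c$, then $\Gamma$ vanishes near $\rho$. If $\rho<\rho_c$, then $\Gamma(\rho)>0$, and Lemma 1(a) forces $\Gamma'_+(\rho)<0$. Apply Theorem 1(b) in both cases. Finally, a minimizer of $\mathcal L_\rho$ with $e=0$ is feasible for the control problem, which implies $\gamma_\rho(\xi)=0$. ∎

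For constrained LQR we have $\rho_c=0$, with no constraint qualification. Since $\operatorname{dist}(x,\mathcal X)\le\|e\|$, the constraint violation vanishes for every $\rho>0$.

### 4.2 With Suboptimal Tracking

Let $\delta=0$ for fixed features, and let $\delta=\bar J(\eta K)^{3/2}/(m\rho)$ for the ReLU network.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $B\ge1$, $0<\eta\le\frac12$ and $\delta\le\frac12$.*

*(a) Let $s>0$, and let $Z$ be a matrix that depends only on the initialization, with $\|Z\|_F\le z$. Then*
$$\bar{\mathcal G}_K+\frac{(1-\eta)\rho-s}{2}\,\mathcal E_K\le\mathbb E\,\mathcal G_s(Z\phi_0)+\frac{\rho z^2}{2\eta K}+\frac1K\sum_{k<K}\epsilon_k+c_sz(1+z)\delta .$$

*(b) Consider the smooth-cost case with fixed features, $\mathbb E\,\phi\phi^\top\succeq\sigma I\succ0$ and $\epsilon_k\le\epsilon$. For every fixed $Z$,*
$$\mathbb E\|\Theta_k-Z\|_F^2\le\Big(1-\frac{\eta\sigma}{2\kappa}\Big)^k\|Z\|_F^2+\frac{4\kappa}{\rho\sigma}\big(2\,\mathcal G_{(1-\eta)\rho}(Z\phi)+\epsilon\big).$$

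*Proof.* See Appendix B.

Part (b) has the form of the two theorems of [1], but it holds for nonlinear dynamics, every batch size and errors that need not be small. The second term vanishes when the layers are exact and $Z\phi$ has zero dual loss at penalty $(1-\eta)\rho$.

## 5 Analysis for Smooth Nonlinear Systems

For a nonconvex problem, $\rho_c$ can be infinite, because the optimal trajectory can jump as $\xi$ varies. We show that such jumps affect few initial conditions.

Suppose that $\mathcal C=\sum_t\mathcal C_t(x_t)$, $\mathcal D=\sum_t\mathcal D_t(u_t)$ and $\mathcal U=\prod_t\mathcal U_t$. The costates of a trajectory are $p_T=\nabla\mathcal C_T(x_T)$ and $p_t=\nabla\mathcal C_t(x_t)+f_x(x_t,u_t)^\top p_{t+1}$. Define
$$\Psi_t(u;x,p)=\nabla\mathcal D_t(u)+f_u(x,u)^\top f_x(x,u)^{-\top}\big(p-\nabla\mathcal C_t(x)\big).$$

**Assumption 3.** The smooth-cost case holds, and $D_\xi$ has a bounded density. Each $\mathcal U_t$ is convex and each $\nabla\mathcal D_t$ is locally Lipschitz. The map $f$ is $C^2$ and $f_x$ is invertible. For some $\mu>0$, the maps $\Psi_t(\cdot;x_t^*,p_t^*)$ are $\mu$-strongly monotone on $\mathcal U_t$ along every optimal trajectory starting in the support of $D_\xi$.

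The last condition is automatic when $f(x,u)=f_0(x)+B_uu$ and the $\mathcal D_t$ are strongly convex, since the second term of $\Psi_t$ is then constant in $u$. The unicycle of [1] has this form, with $\det f_x=1$. It is therefore covered when the full state is planned and $D_\xi$ has a bounded density with compact support.

**Theorem 3.** *Let Assumption 3 and the hypotheses of Theorem 1 hold. There are constants $C$ and $\rho_0$, depending only on the control problem, such that the following hold for $\rho\ge\rho_0$.*

*(a) $\Gamma(\rho)\le C\rho^{-2}$ and $\limsup_K\mathcal E_K\le C\rho^{-3}$.*

*(b) There is a set $\Omega_\rho$ with $D_\xi(\Omega_\rho)\ge1-C/\rho$ on which the last iterate becomes globally optimal and tracks exactly:*
$$\mathbb E\big\langle\mathbf 1_{\Omega_\rho}(\xi)\,\big(J(u,\xi)-J^*(\xi)+\|e\|^2\big)\big\rangle_{K-1}\to0 .$$

*(c) The optimal trajectory $x^*(\xi)$ is almost surely unique. With ideal layers and no dual network ($\nu=0$), we have $\rho^2\,\mathbb E\|e\|^2\to\mathbb E\|\nabla\mathcal C(x^*)\|^2$ as $\rho\to\infty$.*

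The next result shows that the exponents in (a) are optimal.

**Proposition 1.** *There is a scalar problem satisfying Assumptions 1 and 3 such that, for every $\rho>0$ and with $a=1/(2\rho+1)$, we have $\Gamma(\rho)=a^2/12$. Thus $\mathcal E_K\to\frac23a^3$ in Theorem 1. With ideal layers, every dual map has $\mathbb E\|e\|^2\ge\frac13a^3$, and $\nu=0$ gives $\mathbb E\|e\|^2=\frac13a^2$.*

*Proofs.* See Appendix D.

## 6 Analysis for the Linear Quadratic Regulator

We now work in the exact setting of [1], in place of Assumptions 1 and 2. The dynamics are linear, so $x=Eu+F\xi$. The costs are $\mathcal C(r)=r^\top\mathcal Qr$ and $\mathcal D(u)=u^\top\mathcal Ru$, where $\mathcal Q=I\otimes Q\succeq0$ and $\mathcal R=I\otimes R\succ0$. There are no constraints, $\xi\sim\mathcal N(0,I)$, and $v_\theta(\xi)=\Theta\xi$ with arbitrary $\Theta_0$. Set
$$P=\tfrac\rho2\big(I+\tfrac\rho2E\mathcal R^{-1}E^\top\big)^{-1},\qquad H=\tfrac2\rho P(\mathcal Q+P)^{-1}\mathcal Q-I,$$
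$$\chi=\frac{\sigma_{\max}(H)}{\sigma_{\min}(H)},\qquad\kappa=1+\frac{2\|Q\|}\rho,\qquad\beta=1+\frac{d_x+1}B .$$
The matrix $H$ is the one in [1, Lemma 1]. Let $\Theta^*$ be the optimal dual map.

### 6.1 With Optimal Tracking

**Theorem 4.** *We have $-I\preceq H\preceq-I/\kappa$. With ideal layers, for all $B\ge1$ and $\eta>0$,*
$$\sup_{\Theta_0\ne\Theta^*}\frac{\mathbb E\|\Theta_k-\Theta^*\|_F^2}{\|\Theta_0-\Theta^*\|_F^2}=\Big(1-\frac{1-\|I+\beta\eta H\|^2}{\beta}\Big)^k .$$
*Hence mean-square convergence holds from every $\Theta_0$ if and only if $\eta<2/(\beta\|H\|)$. The best contraction factor is $1-4\chi/(\beta(\chi+1)^2)$. The choice $\eta=1/\beta$ gives a factor at most $1-1/(\beta\kappa)$.*

*Proof.* See Appendix E.

With $B=1$, reducing the squared error by a factor $\tau$ takes at most $\lceil(d_x+2)\chi\log(1/\tau)\rceil$ episodes. The bound of [1] needs $B>2d_x\chi^2$, and its contraction factor is at least $(\chi-1)/(\chi+1)$. For large $\chi$ it therefore certifies no better than order $d_x\chi^3\log(1/\tau)$ episodes. Moreover, the step size $1/\beta$ and its guaranteed rate depend on neither the dynamics matrices nor the horizon.

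### 6.2 With Suboptimal Tracking

We use the error model of [1]. The critic replaces $P$ by $P+\Delta_P$, with $\Delta_P$ symmetric, and the actor adds $\Delta_{u,r}\tilde r+\Delta_{u,\xi}\xi$ to the optimal input. Let $\epsilon_P,\epsilon_{u,r},\epsilon_{u,\xi}$ be the norms of these perturbations. Let $\lambda=\lambda_{\min}(\mathcal Q+P)$, and assume $\epsilon_P\le\lambda/2$. The tracking error then has the form $e=\hat H\nu+\hat G\xi$.

**Theorem 5.** *Suppose that*
$$\frac{2\|Q\|}{\lambda}\Big(\frac{\epsilon_P}\lambda+\|E\|\epsilon_{u,r}\Big)\le\frac1{2\kappa}.$$
*Then $\hat H$ is invertible, and under $\hat\Theta=-\hat H^{-1}\hat G$ the inexact layers satisfy $r=x$ for every $\xi$. For every $B\ge1$ and $\eta=1/\beta$,*
$$\mathbb E\|\Theta_k-\hat\Theta\|_F^2\le\Big(1-\frac1{2\beta\kappa}\Big)^k\|\Theta_0-\hat\Theta\|_F^2 .$$
*As the perturbations tend to zero, the expected executed cost under $\hat\Theta$ exceeds $\mathbb EJ^*$ by $O((\epsilon_P+\epsilon_{u,r}+\epsilon_{u,\xi})^2)$.*

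*Proof.* See Appendix E.

The remaining distance from $\Theta^*$ in [1, Theorem 2] is thus the shift that compensates for the imperfect layers.

## 7 Conclusion

We showed that the dual update of [1] converges far beyond LQR, and that its limiting tracking error is determined by the slope of the duality gap. The results have three limitations. Layer errors are measured against global optima, which can be hard to reach in nonconvex problems. Theorem 1 is asymptotic, and a rate follows from Theorem 2 only given an approximation rate for the dual map. Theorem 3 excludes state constraints, and its constants may grow with the horizon.

## Appendix A: Proof of Lemma 1

We suppress $\xi$ when it is fixed. Define
$$V_\xi(e)=\inf\{\mathcal C(x(u,\xi)+e)+\mathcal D(u):u\in\mathcal U,\ x(u,\xi)+e\in\mathcal X\}\ge0 .$$
Inputs of bounded cost lie in a compact set. Hence $V$ is jointly lower semicontinuous, and the infimum is attained when finite. We have $J^*(\xi)=V_\xi(0)$ and
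$$\inf_{\mathcal X\times\mathcal U}\mathcal L_s=\inf_e\big\{V_\xi(e)+\rho\nu^\top e+\tfrac s2\|e\|^2\big\}.$$
The left side is an infimum of continuous functions of $(\nu,\xi)$, so $\ell_s$ is Borel. Choosing $e=0$ for one inequality and using $V\ge0$ for the other,
$$0\le\ell_s(\nu)\le J^*+\rho^2\|\nu\|^2/(2s).\tag{4}$$

**(a)** The loss $\ell_s(\nu)$ is a supremum of affine functions of $(\nu,s)$, each nonincreasing in $s$. Thus $\gamma_s$ is convex and nonincreasing in $s$. Since $V_\xi$ is nonnegative and lower semicontinuous at $0$, we have $\ell_s(0)\to0$ as $s\to\infty$. Now use $0\le\gamma_s\le\ell_s(0)\le\bar J$ and dominated convergence.

**(b)** Let $g\neq0$ be a subgradient of $\ell_s$ at $\nu$, and let $t=1+\|\nu\|$. By (4),
$$t\|g\|\le\ell_s(\nu+tg/\|g\|)\le\bar J+2\rho^2t^2/s .$$
Thus $\|g\|\le c_st$, which gives (1).

Let $\nu_1=0,\nu_2,\dots$ be dense in $\mathbb R^n$. Let $v^N(\xi)$ be the first minimizer of $\ell_s(\cdot;\xi)$ among $\nu_1,\dots,\nu_N$. These maps are bounded and measurable, and $\bar J\ge\ell_s(v^N(\xi);\xi)\downarrow\gamma_s(\xi)$. So $\gamma_s$ is measurable and $\mathcal G_s(v^N)\to\Gamma(s)$.

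**(c)** For any $h$ and $(r,u)$, smoothness of $\mathcal C$ gives
$$\tfrac12\sum_\pm\mathcal L_\rho(r\mp h/\kappa,u,\nu\pm h)\le\mathcal L_\rho(r,u,\nu)+\Big(\frac{L+\rho}{2\kappa^2}-\frac\rho\kappa\Big)\|h\|^2=\mathcal L_\rho(r,u,\nu)-\frac\rho{2\kappa}\|h\|^2 .$$
Taking infima, $\frac12[\ell_\rho(\nu+h)+\ell_\rho(\nu-h)]\ge\ell_\rho(\nu)+\frac\rho{2\kappa}\|h\|^2$. The continuous function $\ell_\rho$ is therefore $(\rho/\kappa)$-strongly convex, which gives $\nu^*$ and (2). Setting $\nu=0$ in (2) gives $\|\nu^*\|^2\le2\kappa\bar J/\rho$. Also by (2), the maps $v^N$ for $s=\rho$ converge pointwise to $\nu^*$, which is thus measurable.

**(d)** Here $V_\xi$ is closed, proper and convex. The Fenchel–Moreau theorem gives $\gamma_0=0$, and hence $\Gamma\equiv0$. The function $\Phi(e)=V_\xi(e)+\rho\nu^\top e+\frac\rho2\|e\|^2$ is $\rho$-strongly convex, with $\Phi(0)=\inf\Phi+\ell_\rho(\nu)$. The returned error satisfies $\Phi(e)\le\inf\Phi+\varepsilon$. Therefore
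$$\inf\Phi\le\Phi(e/2)\le\inf\Phi+\tfrac12(\ell_\rho(\nu)+\varepsilon)-\tfrac\rho8\|e\|^2 .\qquad∎$$

## Appendix B: Proof of Theorem 2

We first prove a one-step inequality, and then use it to control the movement of the hidden layer.

**Lemma 2.** *If $\|\phi_k\|\le1$ on the support of $D_\xi$, then for every $s\ge0$ and every $Z$,*
$$\langle\ell_\rho(v_k)\rangle_k+\frac{(1-\eta)\rho-s}2\langle\|e\|^2\rangle_k\le\langle\ell_s(Z\phi_k)+\varepsilon\rangle_k+\frac{\rho}{2\eta}\big(\|\Theta_k-Z\|_F^2-\|\Theta_{k+1}-Z\|_F^2\big).\tag{5}$$

*Proof.* Let $(r,u)$ be returned at $\nu$, and let $w\in\mathbb R^n$. By definition,
$$\mathcal L_\rho(r,u,\nu)=J^*-\ell_\rho(\nu)+\varepsilon,\qquad\mathcal L_s(r,u,w)\ge J^*-\ell_s(w).\tag{6}$$
Subtracting gives
$$\rho(\nu-w)^\top e+\tfrac{\rho-s}2\|e\|^2\le\ell_s(w)-\ell_\rho(\nu)+\varepsilon .$$
Since $\Theta_{k+1}=\Theta_k+\eta\langle e\phi_k^\top\rangle_k$, Jensen's inequality gives
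$$\|\Theta_{k+1}-Z\|_F^2\le\|\Theta_k-Z\|_F^2+2\eta\langle(v_k-Z\phi_k)^\top e\rangle_k+\eta^2\langle\|e\|^2\rangle_k .\tag{7}$$
Combine the last two inequalities with $\nu=v_k(\xi_i)$ and $w=Z\phi_k(\xi_i)$. ∎

**Lemma 3.** *Under the hypotheses of Theorem 2, almost surely and for all $k\le K$, we have $\|\phi_k\|\le1$ and $\|\phi_k-\phi_0\|\le\delta$ on the support of $D_\xi$, and*
$$\frac\rho{2\eta}\|\Theta_k\|_F^2+\sum_{j<k}\Big\langle\ell_\rho(v_j)+\frac\rho4\|e\|^2\Big\rangle_j\le k\bar J.\tag{8}$$

*Proof.* We use induction on $k$. Suppose that $\|\phi_j\|\le1$ for $j<k$. Sum (5) with $Z=0$ and $s=0$, and use $\ell_0(0)\le J^*$. This gives (8) up to index $k$, which settles the case of fixed features.

For the network, $\|\bar\xi\|\le\frac12$ and $\|\phi_0\|\le\frac12$. The update gives $\|W_{j+1}-W_j\|_F\le\frac\eta{2\sqrt m}\|\Theta_j\|_F\langle\|e\|\rangle_j$. By (8) and the Cauchy–Schwarz inequality,
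$$\|\phi_k-\phi_0\|\le\frac{\|W_k-W_0\|_F}{2\sqrt m}\le\frac\eta{4m}\sqrt{\frac{2\eta K\bar J}\rho}\cdot2K\sqrt{\frac{\bar J}\rho}\le\delta .$$
Hence $\|\phi_k\|\le1$. ∎

**Proof of (a).** By (1) and Lemma 3, $\ell_s(Z\phi_k)\le\ell_s(Z\phi_0)+c_sz(1+z)\delta$. Average (5) over $k$ and take expectations, using that each batch is independent of the past.

**Proof of (b).** Let $s=(1-\eta)\rho$. By (2) and $\ell_\rho\le\ell_s$,
$$\sigma\|\Theta_k-Z\|_F^2\le2\,\mathbb E_\xi\|v_k-\nu^*\|^2+2\,\mathbb E_\xi\|Z\phi-\nu^*\|^2\le\tfrac{4\kappa}\rho\big(\mathcal G_\rho(v_k)+\mathcal G_s(Z\phi)\big).$$
Substituting into the expectation of (5) gives
$$\mathbb E\|\Theta_{k+1}-Z\|_F^2\le\big(1-\tfrac{\eta\sigma}{2\kappa}\big)\mathbb E\|\Theta_k-Z\|_F^2+\tfrac{2\eta}\rho\big(2\mathcal G_s(Z\phi)+\epsilon\big).$$
Iterating proves the claim. ∎

## Appendix C: Proof of Theorem 1

Here $\eta K=K^{1/3}$ and $\delta=O(K^{-1/2})$, so Theorem 2 applies for large $K$. Constants $C$ in this appendix do not depend on $K$.

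**Comparators.** Let $\mathcal H$ be the linear space of maps $h(\xi)=\mathbb E_w\big[\alpha(w)[w^\top\bar\xi]_+\big]$, where $w$ is uniform on the sphere and $\alpha$ is bounded and measurable. Any single neuron is a uniform limit of such maps, as one sees by concentrating $\alpha$ on a small spherical cap. Finite sums of ReLU neurons with biases are dense in the continuous functions on a compact set [17]. Thus $\mathcal H$ is dense in $L^2(D_\xi)$. By Lemma 1(b), $\mathcal G_s$ is continuous on $L^2(D_\xi)$ and $\inf_{\mathcal H}\mathcal G_s=\Gamma(s)$.

Given $h\in\mathcal H$, let $Z$ have columns $\alpha(w_j)/\sqrt m$, where $w_j$ are the rows of $W_0$. Then $\|Z\|_F\le z:=\sup\|\alpha\|$ and $\mathbb E\|Z\phi_0(\xi)-h(\xi)\|^2\le z^2/m$. By (1), $\mathbb E\mathcal G_s(Z\phi_0)\to\mathcal G_s(h)$. Apply Theorem 2(a), let $K\to\infty$, and take the infimum over $h$. This gives
$$\limsup_K\Big[\bar{\mathcal G}_K+\frac{(1-\eta)\rho-s}2\mathcal E_K\Big]\le\Gamma(s)\qquad\text{for every }s>0.\tag{9}$$
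By (8), $\mathcal E_K\le4\bar J/\rho$, so $\eta\mathcal E_K\to0$.

**Proof of (a).** Take $s=\rho$ in (9), and note that $\bar{\mathcal G}_K\ge\Gamma(\rho)$.

**Proof of (b).** By (a) and (9), $\limsup\frac{\rho-s}2\mathcal E_K\le\Gamma(s)-\Gamma(\rho)$. Divide by $(\rho-s)/2$. Letting $s\uparrow\rho$ gives the upper bound on $\mathcal E_K$, and letting $s\downarrow\rho$ gives the lower bound.

For the cost, summing (7) with $Z=0$ gives $\frac1K\sum_k\mathbb E\langle v_k^\top e\rangle_k\ge-\frac\eta2\mathcal E_K$. The first relation in (6) then yields
$$\mathcal J_K+\tfrac\rho2\mathcal E_K\le\mathbb EJ^*-\Gamma(\rho)+o(1).$$
For the comparator $Z$ of any $h\in\mathcal H$, (8) gives
$$\frac1K\sum_k\langle(Z\phi_k)^\top e\rangle_k=\frac{\operatorname{tr}(Z^\top\Theta_K)}{\eta K}=O\big((\eta K)^{-1/2}\big).$$
The second relation in (6), with $s=\rho$ and $w=Z\phi_k$, now yields $\mathcal J_K+\frac\rho2\mathcal E_K\ge\mathbb EJ^*-\mathcal G_\rho(h)-o(1)$. Optimizing over $h$ completes the proof.

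**Proof of (c).** In both cases, $\|e\|^2\le C(1+\ell_\rho(\nu))$. In the convex case this follows from Lemma 1(d). In the smooth-cost case, (6) gives $\rho\nu^\top e+\frac\rho2\|e\|^2\le\bar J$. Hence $\|e\|^2\le4\bar J/\rho+4\|\nu\|^2$, and the claim follows from (2) and the boundedness of $\nu^*$.

Put $q_k=\mathbb E\mathcal G_\rho(v_k)$, which is finite by (4) and (8). Fix $j\le N<K$. Sum (5) over $k=j,\dots,N$ with $s=\rho$ and $Z=\Theta_j$. By (1) and Lemma 3, $\ell_\rho(\Theta_j\phi_k)\le\ell_\rho(v_j)+CK^{-1/6}$. The batches with $k\ge j$ are independent of $v_j$, so
$$\sum_{k=j}^N(q_k-q_j)\le\sum_{k=j}^Nb_k,\qquad b_k:=C\eta(1+q_k)+\epsilon_k+CK^{-1/6}.$$
Let $S_j$ and $\bar b_j$ be the averages of $q_k$ and $b_k$ over $j\le k\le N$. For $j<N$,
$$S_{j+1}=S_j+\frac{S_j-q_j}{N-j}\le S_j+\frac{\bar b_j}{N-j}.$$
Since $S_N=q_N$, it follows that
$$q_N\le S_0+(1+\log K)\max_j\bar b_j.\tag{10}$$
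By (8), $S_0\le\bar J$. Maximize (10) over $N$ and use $\eta\log K\to0$. This gives $\max_kq_k=O(\log K)$.

Now take $N=K-1$. Indices below $\sqrt K$ make up a fraction $O(K^{-1/2})$ of any suffix of $\{0,\dots,K-1\}$, and all other indices have $\epsilon_k=o(1/\log K)$. Thus $\max_j\bar b_j=o(1/\log K)$. By (10) and part (a), $q_{K-1}\to\Gamma(\rho)$. The two conclusions follow from (2) and Lemma 1(d). ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

We show that a paraboloid touches $J^*$ from below at most initial conditions. At those points the cost grows quadratically in the input, and this growth closes the duality gap.

Let $\mathbb B_t$ be the closed ball of radius $t$ about the origin in $\mathbb R^{d_x}$. Let $J_1$ bound $J^*$ on $\mathbb B_{3R_0}$. The compact set $U_0=\{u\in\mathcal U:\mathcal D(u)\le3J_1\}$ contains every optimal input for $\xi\in\mathbb B_{3R_0}$. Let $U_1$ be a closed ball containing the unit neighborhood of $U_0$. Let $\Lambda\ge1$ bound both $\|\nabla J\|$ and the Lipschitz constant of $\nabla J$ on $U_1\times\mathbb B_{3R_0}$. Then $J^*$ is $\Lambda$-Lipschitz on $\mathbb B_{3R_0}$. If $u^*$ is optimal at $\xi\in\mathbb B_{3R_0}$, then
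$$J^*(\zeta)\le J^*(\xi)+\nabla_\xi J(u^*,\xi)^\top(\zeta-\xi)+\tfrac\Lambda2\|\zeta-\xi\|^2\qquad(\zeta\in\mathbb B_{3R_0}).\tag{11}$$
For $M\ge3\Lambda$, let $A_M$ be the set of $\xi\in\mathbb B_{R_0}$ for which some $p$ satisfies
$$J^*(\zeta)\ge J^*(\xi)+p^\top(\zeta-\xi)-\tfrac M2\|\zeta-\xi\|^2\qquad(\zeta\in\mathbb B_{3R_0}).\tag{12}$$
Comparing (11) and (12) near $\xi$ shows that $p=\nabla_\xi J(u^*,\xi)$ for every optimal $u^*$. In particular, $p$ is unique, $\|p\|\le\Lambda$, and $A_M$ is closed. Constants $C$ below do not depend on $M$, $\rho$ or $\xi$.

**Lemma 4.** *We have $D_\xi(A_M)\ge1-C/M$.*

*Proof.* For $\xi\in A_M$, let $y(\xi)=\xi+p/M$. Given $y\in\mathbb B':=\mathbb B_{R_0-2\Lambda/M}$, let $\xi$ minimize $J^*+\frac M2\|\cdot-y\|^2$ over $\mathbb B_{3R_0}$. Comparison with the point $y$ gives $\|\xi-y\|\le2\Lambda/M$. Minimality gives (12) with $p=M(y-\xi)$. Thus $y(\cdot)$ maps a subset $A'\subset A_M$ onto $\mathbb B'$.

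Let $\psi=J^*/M+\frac12\|\cdot\|^2$ and $b=1+\Lambda/M$. Take $\xi,\xi'\in A'$ with images $y,y'$. By (11) and (12),
$$\psi(\xi')+y'^\top(\zeta-\xi')\le\psi(\zeta)\le\psi(\xi)+y^\top(\zeta-\xi)+\tfrac b2\|\zeta-\xi\|^2 .$$
Choosing $\zeta=\xi+(y'-y)/b\in\mathbb B_{3R_0}$ gives
$$\|y-y'\|^2/(2b)\le\psi(\xi)-\psi(\xi')-y'^\top(\xi-\xi').$$
Adding the symmetric inequality gives $\|y-y'\|\le b\|\xi-\xi'\|$. A $b$-Lipschitz map increases volume by a factor at most $b^{d_x}$. Hence
$$|A_M|\ge b^{-d_x}|\mathbb B'|\ge(1-3d_x\Lambda/M)\,|\mathbb B_{R_0}|.$$
The claim follows because $D_\xi$ has a bounded density supported in $\mathbb B_{R_0}$. ∎

**Lemma 5.** *Let $\xi\in A_M$ lie in the support of $D_\xi$, and let $u^*$ be optimal at $\xi$. For every $u\in U_0$, we have $\|u-u^*\|^2\le CM\Delta$, where $\Delta=J(u,\xi)-J^*(\xi)$.*

*Proof.* Let $(x_t,p_t)$ and $(x_t^*,p_t^*)$ be the states and costates of $u$ and $u^*$. By the chain rule, $\nabla_\xi J=p_0$ and $\nabla_{u_t}J=\Psi_t(u_t;x_t,p_t)$.

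Subtract the right side of (12) from $J(u,\zeta)$. The resulting function of $\zeta$ is nonnegative and $(M+\Lambda)$-smooth on $\mathbb B_{3R_0}$. At $\xi$ it has value $\Delta$ and gradient $p_0-p_0^*$, whose norm is at most $2\Lambda$. A gradient step of size $1/(M+\Lambda)$ stays in $\mathbb B_{3R_0}$, so
$$\|p_0-p_0^*\|^2\le2(M+\Lambda)\Delta .$$
Similarly, $u^+=\Pi_{\mathcal U}(u-\nabla_uJ/\Lambda)$ lies in $\mathcal U\cap U_1$, and the descent inequality gives $\|u^+-u\|^2\le2\Delta/\Lambda$.

We now propagate these bounds forward in time. Optimality of $u^*$ and the projection inequality give
$$\Psi_t(u_t^*;x_t^*,p_t^*)^\top(u_t^+-u_t^*)\ge0\ge\big(\Psi_t(u_t;x_t,p_t)+\Lambda(u_t^+-u_t)\big)^\top(u_t^+-u_t^*).$$
Strong monotonicity then yields
$$\mu\|u_t^+-u_t^*\|\le\|\Psi_t(u_t^+;x_t^*,p_t^*)-\Psi_t(u_t;x_t,p_t)\|+\Lambda\|u_t^+-u_t\| .$$
All arguments lie in a fixed compact set, on which $\Psi_t$ is Lipschitz. With $d_t=\|x_t-x_t^*\|+\|p_t-p_t^*\|$, we obtain
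$$\|u_t-u_t^*\|\le C(d_t+\|u^+-u\|).$$
The recursions $x_{t+1}=f(x_t,u_t)$ and $p_{t+1}=f_x(x_t,u_t)^{-\top}(p_t-\nabla\mathcal C_t(x_t))$ give $d_{t+1}\le C(d_t+\|u_t-u_t^*\|)$. Since $d_0=\|p_0-p_0^*\|$, induction on $t$ gives $\|u-u^*\|\le C\sqrt{M\Delta}$. ∎

**Proof of Theorem 3.** Fix $\xi$ in the support and an optimal trajectory $x^*$. Let $\rho\ge8L$ and $\nu^\circ=-\nabla\mathcal C(x^*)/\rho$. For any $r$ and any $u\in\mathcal U$, put $x=x(u,\xi)$, $\Delta=J(u,\xi)-J^*(\xi)$ and $w=\nabla\mathcal C(x)-\nabla\mathcal C(x^*)$. Smoothness and Young's inequality give
$$\mathcal L_\rho(r,u,\nu^\circ)-J^*\ge\Delta+w^\top e+\tfrac{\rho-L}2\|e\|^2\ge\Delta-\tfrac2\rho\|w\|^2+\tfrac\rho4\|e\|^2.\tag{13}$$
A nonnegative $L$-smooth function satisfies $\|\nabla\mathcal C\|^2\le2L\mathcal C$, so $\|w\|^2\le4L(\Delta+2J_1)$. Hence (13) gives
$$\gamma_\rho(\xi)\le16LJ_1/\rho.\tag{14}$$

Now suppose that $\xi\in A_M$. If $\Delta\ge2J_1$, then $\|w\|^2\le8L\Delta$. Otherwise $u\in U_0$, and Lemma 5 applies. In either case $\|w\|^2\le C_1M\Delta$ for a constant $C_1>0$. Take $M=\rho/(4C_1)$, which is at least $3\Lambda$ for large $\rho$, and set $\Omega_\rho=A_M$. On this set, (13) gives
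$$\mathcal L_\rho(r,u,\nu^\circ)-J^*\ge\tfrac12\Delta+\tfrac\rho4\|e\|^2.\tag{15}$$
Thus $\gamma_\rho(\xi)=0$ and $\nu^*(\xi)=\nu^\circ$. Lemma 4 gives $D_\xi(\Omega_\rho)\ge1-C/\rho$.

*(a)* The gap vanishes on $\Omega_\rho$ and obeys (14) elsewhere, so $\Gamma(\rho)\le C\rho^{-2}$. By convexity, $-2\Gamma'_-(\rho)\le4\Gamma(\rho/2)/\rho\le C\rho^{-3}$. Apply Theorem 1(b).

*(b)* The layers' output at $\nu$ satisfies $\mathcal L_\rho(r,u,\nu)\le J^*+\varepsilon$. On $\Omega_\rho$, (15) therefore gives
$$\tfrac12\Delta+\tfrac\rho4\|e\|^2\le\varepsilon+\rho\|\nu-\nu^*\|\|e\|\le\varepsilon+2\rho\|\nu-\nu^*\|^2+\tfrac\rho8\|e\|^2 .$$
Apply Theorem 1(c).

*(c)* Almost every $\xi$ lies in some $A_M$, where Lemma 5 gives uniqueness. For $\nu=0$, the ideal layers satisfy $\rho e=-\nabla\mathcal C(r)$ and $\mathcal C(r)+\mathcal D(u)+\frac\rho2\|e\|^2\le J^*$. As $\rho\to\infty$, it follows that $e\to0$ and that every limit point of $u\in U_0$ is optimal. So $r\to x^*$ almost surely. Since $\|\nabla\mathcal C(r)\|^2\le2LJ_1$, dominated convergence finishes the proof. ∎

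**Proof of Proposition 1.** Let $T=1$, $x_1=\xi+u$ and $\mathcal D(u)=u^2/2$, with no constraints and $\xi$ uniform on $[-1,1]$. Let $\mathcal C_0=0$ and
$$\mathcal C_1(y)=\begin{cases}\frac12(|y|-1)^2,&|y|\ge\frac14,\\[2pt] \frac38-\frac32y^2,&|y|\le\frac14.\end{cases}$$
Assumptions 1 and 3 hold with $L=3$ and $\mu=1$. The time-zero coordinate decouples, has no duality gap, and has no error when $\nu=0$, so we omit it.

Put $z=\xi+e$. The function $\mathcal C_1(y)+\frac12(y-z)^2$ is strictly concave on $|y|\le\frac14$, so its minimum is attained on $|y|\ge\frac14$. This gives $V_\xi(e)=\frac14(|z|-1)^2$. Consequently,
$$V_\xi(e)+\rho\nu e+\tfrac\rho2e^2=\tfrac1{4a}(|z|-a)^2+(\text{an affine function of }z),$$
and the slope of the affine part ranges over $\mathbb R$ as $\nu$ does.

The gap is the difference, at $z=\xi$, between this function and its convex envelope. It equals $(a-|\xi|)_+^2/(4a)$. Integrating gives $\Gamma=a^2/12$, and $da/d\rho=-2a^2$ gives $-2\Gamma'=\frac23a^3$.

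For any $\nu$, the function lies strictly above its chord on $(-a,a)$, so every minimizer has $|z|\ge a$. Thus $\mathbb Ee^2\ge\mathbb E(a-|\xi|)_+^2=a^3/3$. For $\nu=0$, direct minimization gives $|e|=a(1-|\xi|)$, so $\mathbb Ee^2=a^2/3$. ∎

## Appendix E: Proofs of Theorems 4 and 5

**The tracking error.** The ideal tracker satisfies $2\mathcal Ru=\rho E^\top(\tilde r-x)$. Hence $\tilde r-x=\frac2\rho P(\tilde r-F\xi)$ and $p^*=(\tilde r-F\xi)^\top P(\tilde r-F\xi)$, where $0\prec P\preceq\frac\rho2I$. With the perturbed critic, the planner gives $\tilde r-F\xi=Y(\nu-F\xi)$, where $Y=(\mathcal Q+P+\Delta_P)^{-1}\mathcal Q$. Including the actor's perturbation in $e=\tilde r-x-\nu$, we find
$$\hat H=\big(\tfrac2\rho P-E\Delta_{u,r}\big)Y-I,\qquad\hat G=-(\hat H+I)F-E(\Delta_{u,r}F+\Delta_{u,\xi}).$$
Without perturbations, $\hat H=H$, and the dual map that makes $e$ vanish is $\Theta^*$.

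**Lemma 6.** *Suppose that $\hat H$ is invertible. Let $N=I+\beta\eta\hat H$ and $j\sim\mathrm{Binomial}(k,1/\beta)$. Then*
$$\mathbb E\|\Theta_k-\hat\Theta\|_F^2=\mathbb E_j\|N^j(\Theta_0-\hat\Theta)\|_F^2 .$$

*Proof.* The error $D_k=\Theta_k-\hat\Theta$ satisfies $D_{k+1}=D_k+\eta\hat HD_k\Sigma_k$, where $\Sigma_k=\langle\xi\xi^\top\rangle_k$ is independent of $D_k$. We have $\mathbb E\Sigma_k=I$. Since $\mathbb E\|\xi\|^2\xi\xi^\top=(d_x+2)I$, we also have $\mathbb E\Sigma_k^2=\beta I$. So $X_k=\mathbb ED_kD_k^\top$ satisfies
$$X_{k+1}=X_k+\eta(\hat HX_k+X_k\hat H^\top)+\beta\eta^2\hat HX_k\hat H^\top=\big(1-\tfrac1\beta\big)X_k+\tfrac1\beta NX_kN^\top .$$
Expand the $k$-fold iterate by the binomial theorem and take the trace. ∎

**Proof of Theorem 4.** The matrix $P(\mathcal Q+P)^{-1}\mathcal Q=P-P(\mathcal Q+P)^{-1}P$ is symmetric. Its quadratic form at $z$ is $\min_r\{r^\top\mathcal Qr+(z-r)^\top P(z-r)\}$. Since $\mathcal Q\preceq\|Q\|I$ and $P\preceq\frac\rho2I$, this minimum lies between $0$ and $\frac\rho2(1-1/\kappa)\|z\|^2$. Hence $-I\preceq H\preceq-I/\kappa$.

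By Lemma 6, the error ratio is at most $\mathbb E_j\|N\|^{2j}=(1-(1-\|N\|^2)/\beta)^k$. Since $N$ is symmetric, equality holds when the columns of $D_0$ lie along an eigenvector whose eigenvalue has largest modulus.

We have $\|N\|<1$ exactly when $\beta\eta\|H\|<2$. The minimum of $\|N\|$ is $(\chi-1)/(\chi+1)$, attained at $\beta\eta=2/(\sigma_{\max}(H)+\sigma_{\min}(H))$. For $\eta=1/\beta$, we have $\|N\|^2\le1-1/\kappa$. ∎

**Proof of Theorem 5.** The resolvent identity gives
$$\hat H-H=-\big(\tfrac2\rho P(\mathcal Q+P)^{-1}\Delta_P+E\Delta_{u,r}\big)Y,\qquad\|Y\|\le2\|Q\|/\lambda .$$
The hypothesis thus implies $\|\hat H-H\|\le1/(2\kappa)$, and so $\|I+\hat H\|\le1-1/(2\kappa)$. Hence $\hat H$ is invertible, and Lemma 6 gives the rate. Under $\hat\Theta$, we have $e=(\hat H\hat\Theta+\hat G)\xi=0$.

The input under $\hat\Theta$ is $u=\hat U\xi$. The matrix $\hat U$ is a rational function of the perturbations and is smooth near zero, where it equals the optimal input map $U^*$. Therefore $\|\hat U-U^*\|_F=O(\epsilon_P+\epsilon_{u,r}+\epsilon_{u,\xi})$. The cost bound follows from
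$$J(u,\xi)-J^*(\xi)=\xi^\top(\hat U-U^*)^\top(\mathcal R+E^\top\mathcal QE)(\hat U-U^*)\xi .\qquad∎$$
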